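# Translated moments of lattice distributions and the Beurling–Malliavin density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a non-integer $s>0$. We ask for which sets $A$ of real shifts the moments $\mathbf E|X+a|^s$, $a\in A$, determine every distribution on the integers with finite $s$th absolute moment. The answer is governed by the exterior Beurling–Malliavin density $D(A)$: they do if $D(A)>2$, and they do not if $D(A)<1/2$. Both constants are sharp, because both outcomes occur at every density in $[1/2,2]$. The sufficient condition holds for any support $K$ of finite density, in the form $D(A)>2D(K)$. Consequently, these moments distinguish all lattice distributions with finite $s$th absolute moment, of unknown span and origin, if and only if $D(A)=\infty$.

## 1. Introduction

Let $X$ be a real random variable with $\mathbf E|X|^s<\infty$, and consider its translated moments
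$$\mathbf E|X+a|^s,\qquad a\in\mathbb R.\tag{1}$$
Hall (1983) showed that they determine the distribution of $X$ when $s>0$ is not an even integer (see also Rudin 1976 and Mattner 1992). Lin and Hu (2018, Theorems 7 and 8) found that a sequence of shifts is enough when $X\ge0$ and $s$ is not an integer. For $0<s<1$, one may take zero and the prime numbers. Okamura and Otobe (2023) studied determining sets of complex shifts.

In these results on sequences, the points $-a$ stay away from the interior of the support, so that one has to identify a single analytic function. This is no longer so for a distribution on all the integers. The function (1) then has a branch point at every atom, and its pieces are not analytic continuations of one another. Our purpose is to find how many shifts are needed in this situation.

For integer-valued $X$, the function (1) is a fractional spline in the sense of Unser and Blu (2000). For polynomial splines and for totally positive generators of Gaussian type, the critical density for stable sampling is one point per knot (Aldroubi and Gröchenig 2000, Gröchenig, Romero and Stöckler 2018). For band-limited functions, uniqueness also has a single critical density, found by Beurling and Malliavin (1967). We show that the same density governs translated moments, but with **two** critical values, $1/2$ and $2$. Motta (2026) has treated a related problem, in which a function and its fractional Laplacian vanish on discrete sets. Here the fractional Laplacian is instead supported on a discrete set.

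The proofs extend a derivative of (1) to the plane as a solution of a generalized Cauchy–Riemann system. This system goes back to Muckenhoupt and Stein (1965) and underlies the extension of Caffarelli and Silvestre (2007). The similarity principle (Vekua 1962) compares such solutions with analytic functions, but the usual bound on the coefficient is not integrable at the real axis, where all our data lie. Lemma 5 overcomes this difficulty. The combination of Rolle's theorem with Jensen's formula follows Gröchenig, Romero and Stöckler (2018). The construction at density $1/2$ adapts Pinkus's (1976) proof of the Hobby–Rice theorem.

Section 2 contains the statements, Section 3 the lemmas and Section 4 the proofs of the theorems. Section 5 closes with some remarks.

## 2. Main results

Throughout, $s>0$ is **not an integer**. We say that $A\subset\mathbb R$ is *determining for* $K\subset\mathbb R$ if any two random variables $X,Y$ with values in $K$, finite $s$th absolute moments and
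$$\mathbf E|X+a|^s=\mathbf E|Y+a|^s\quad\text{for all }a\in A\tag{2}$$
have the same distribution.

A family of disjoint bounded intervals $I_j$ is *long* if
$$\sum_j\frac{|I_j|^2}{1+\operatorname{dist}(0,I_j)^2}=\infty .$$
The exterior Beurling–Malliavin density $D(A)$ is the supremum of those $d\ge0$ for which some long family satisfies $\#(A\cap I_j)\ge d|I_j|$ for all $j$. If $A$ has a finite accumulation point, we put $D(A)=\infty$. A one-sided or two-sided arithmetic progression with step $h$ has density $1/h$.

**Theorem 1.** Let $D(K)<\infty$. If $D(A)>2D(K)$, then $A$ is determining for $K$. In particular, every set with $D(A)>2$ is determining for $\mathbb Z$.

In the opposite direction, uniqueness fails even for distributions with moments of all orders.

**Theorem 2.** If $D(A)<1/2$, then $A$ is not determining for $\mathbb Z$. The two distributions satisfying (2) can be chosen with $\mathbf E\,e^{\sqrt{|X|}}+\mathbf E\,e^{\sqrt{|Y|}}<\infty$.

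Neither theorem requires the points of $A$ to be separated, and neither constant can be improved.

**Theorem 3.** Let $1/2\le d\le2$.

(a) There is a set of density $d$ that is not determining for $\mathbb Z$.

(b) There is a set of density $d$ that is determining for $\mathbb Z$.

A *lattice distribution* is one carried by $b+h\mathbb Z$ for some $b\in\mathbb R$ and $h>0$. When the lattice is unknown, we obtain an exact criterion, which does not depend on $s$.

**Corollary 1.** The moments (1) with $a\in A$ distinguish all lattice distributions with finite $s$th absolute moment if and only if $D(A)=\infty$.

The last part of the next statement contrasts with the result of Lin and Hu for the half-line.

**Corollary 2.** Among distributions with finite $s$th absolute moment:

(a) the shifts $k/3$, $k\ge1$, distinguish all distributions on $\mathbb Z$;

(b) the shifts $\sqrt k$, $k\ge1$, distinguish all lattice distributions;

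(c) the shifts $0,\pm p,\pm2p$, with $p$ prime, do not distinguish all distributions on $\mathbb Z$.

## 3. Lemmas

Since $D(-A)=D(A)$, we work with $|x-a|^s$ in place of $|x+a|^s$. We write $z=x+it$, and $B(z,\rho)$ denotes an open disc. In the lemmas, the constants $C,c>0$ depend only on $s$ and may change from line to line.

Disjoint intervals with $|I|=O((1+\sup_I|x|)^{1/2})$ never form a long family, because $(1+|x|)^{-3/2}$ is integrable. Discarding such intervals gives
$$\#(A\cap I)\le\#(A'\cap I)+O\big((1+\sup\nolimits_I|x|)^{1/2}\big)\ \text{ for all }I\quad\Longrightarrow\quad D(A)\le D(A').\tag{3}$$

We use the theorem of Beurling and Malliavin (1967) in the following form (see also Poltoratski 2015).

*For $A\subset\mathbb R$, the density $D(A)$ is the infimum of the $d>0$ such that some nonzero entire function of size $O(e^{\pi d|t|})$ vanishes on $A$.*

**Lemma 1.** If $d>2D(K)$, there is a nonzero entire function $f$ with a zero of order at least two at each point of $K$ and
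$$|f(z)|\le\exp\big(\pi d|t|-|z|^{0.99}\big).\tag{4}$$

**Proof.** Square a function given by the Beurling–Malliavin theorem, and multiply it by a small constant and by the classical product $\prod_j\sin(\epsilon_jz)/(\epsilon_jz)$, where $\epsilon_j=\epsilon j^{-1.001}$ and $\epsilon$ is small. The bound follows from $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$. ∎

By a *potential* we mean a function
$$v(x)=\sum_{y\in P}c_y|x-y|^s+q(x).$$
Here $P$ is a locally finite set of real *knots*, the $c_y$ are real and nonzero, $\sum|c_y|(1+|y|)^s<\infty$, and $q$ is a real polynomial. Let $r$ be the odd positive integer for which
$$\sigma=s-r+1\in(-1,1).$$
Note that $\sigma\ne0$. Off the knots,
$$w(x):=v^{(r)}(x)=\sum_{y\in P}b_y\frac{|x-y|^\sigma}{x-y}+q^{(r)}(x),\qquad b_y=s(s-1)\cdots(s-r+1)\,c_y .$$
We call $v$ *nontrivial* if $w\not\equiv0$, and we let $T$ consist of the knots and the real zeros of $w$.

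**Lemma 2.** If $v$ has $n$ distinct zeros in $[\alpha,\beta]$, then $v^{(r-1)}$ has at least $n-r+1$ zeros there, and $T$ has at least $n-r$ points in $(\alpha,\beta)$.

**Proof.** Near a knot $y$, the function $v^{(r-1)}$ is $b_y|x-y|^\sigma/\sigma$ plus a smooth function. It is therefore continuous with values in $[-\infty,\infty]$. If $r\ge3$, then $v^{(r-2)}$ is locally absolutely continuous. So Rolle's theorem can be applied $r-1$ times. Between two zeros of $v^{(r-1)}$ there is a knot or a zero of $w$. ∎

We now extend $w$ to the plane. Define $Z_n$ by
$$\frac{|1-\xi z|^\sigma}{1-\xi z}=\sum_{n\ge0}\frac{(1-\sigma)_n}{n!}Z_n(z)\,\xi^n,\qquad \xi\in\mathbb R,\ |\xi z|<1,\tag{5}$$
where $(\cdot)_n$ is the rising factorial. The left side equals $(1-\xi z)^{\sigma/2-1}(1-\xi\bar z)^{\sigma/2}$. Hence $Z_n$ is a homogeneous polynomial of degree $n$ in $z,\bar z$, with real coefficients of size at most $C(n+1)^C$, and $Z_n(x)=x^n$. If $q^{(r)}(x)=\sum q_nx^n$, put
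$$W(z)=\sum_{y\in P}b_y\frac{|z-y|^\sigma}{z-y}+\sum_nq_nZ_n(z).$$
This function is real-analytic off $P$, equals $w$ on the real axis, and satisfies
$$\bar\partial W=-\frac{\sigma}{2t}\operatorname{Im}W.\tag{6}$$
Indeed, (6) is checked directly for $|z|^\sigma/z$. It is preserved by real translations, dilations and linear combinations, so it passes to each $Z_n$ through (5).

**Lemma 3.** Let $x_1\in\mathbb R$ and $0<\rho<\operatorname{dist}(x_1,P)$, and continue $w$ analytically to $B(x_1,\rho)$. Then
$$\sup_{B(x_1,\rho/2)}|w|\le C\sup_{\partial B(x_1,\rho)}|W|,\qquad \sup_{B(x_1,\rho/2)}\big(|W|+\rho|\nabla W|\big)\le C\sup_{B(x_1,\rho)}|w|.\tag{7}$$
Moreover, if $y$ is the only knot in $[y-2\rho,y+2\rho]$, then
$$|b_y|\rho^{\sigma-1}\le C\sup\{|W(z)|:\ |z-y|\in\{\rho,2\rho\}\}.\tag{8}$$

**Proof.** By (5), each knot term is a real series in the $Z_n(z-x_1)$. The same holds for each $Z_j(z)$, as one sees by extracting the factor $1-\xi x_1$ in (5). Restriction to the real axis identifies the coefficients. Thus, if $w(x)=\sum w_n(x-x_1)^n$, then
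$$W(z)=\sum_nw_nZ_n(z-x_1),\qquad |z-x_1|<\operatorname{dist}(x_1,P).\tag{9}$$
The second inequality in (7) follows from Cauchy's estimates.

Taking real parts in (5) gives
$$\operatorname{Re}Z_n(e^{i\theta})=C_n^{(-\sigma/2)}(\cos\theta)\big/C_n^{(-\sigma/2)}(1).$$
These Gegenbauer polynomials are orthogonal for the weight $|\sin\theta|^{-\sigma}$, with squared norms comparable to $(n+1)^\sigma$. So (9) yields $|w_n|\rho^n\le C(n+1)\sup_{\partial B(x_1,\rho)}|W|$, which proves the first inequality.

For (8), expand $\operatorname{Re}W$ in these polynomials on the circle $|z-y|=\rho$. The coefficient of $\cos\theta$ is $b_y\rho^{\sigma-1}+w_1\rho$, where $w_1$ comes from the terms regular at $y$. Do the same at radius $2\rho$ and eliminate $w_1$. ∎

Put $g=\bar\partial W/W$, with $g=0$ at the knots and at the zeros of $W$. By (6),
$$|g(z)|\le\frac1{2|t|}.\tag{10}$$

**Lemma 4.** Let $v$ be nontrivial.

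(a) The set $T$ is locally finite, and $g\in L^{3/2}_{\rm loc}(\mathbb C)$. If $\bar\partial\phi=g$ in a domain, then $e^{-\phi}W$ is meromorphic there. Its only poles are simple poles at the knots, and it vanishes at the real zeros of $w$.

(b) If $v$ has $p<\infty$ knots and $\deg q\le r+m$, where $m\ge-1$, then $w$ has at most $p+m$ real zeros, counted with multiplicity.

(c) Let $f$ be entire, with zeros of order at least two at the knots. Let $z_0\notin\mathbb R$ with $(Wf)(z_0)\neq0$, and put $n(u)=\#(T\cap B(z_0,u))$. Then
$$\log|Wf|(z_0)+\int_0^L\frac{n(u)}u\,du\le\frac1{2\pi}\int_0^{2\pi}\log|Wf|(z_0+Le^{i\theta})\,d\theta+\frac1\pi\iint_{B(z_0,L)}\frac{|g(z)|}{|z-z_0|}\,dx\,dt.$$

**Proof.** (a) By real-analyticity, $W$ vanishes on no open set. Off the real axis, $g$ is locally bounded, so any solution $\phi$ is continuous with locally square integrable gradient. Then $\bar\partial(e^{-\phi}W)=0$, and $e^{-\phi}W$ is analytic. In particular, the non-real zeros of $W$ are isolated and have positive index.

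Apply this to $Z_n$. By homogeneity, $Z_n$ has no zero other than $0$. Its winding number about $0$ is $n$, by continuity in $\sigma$, since $Z_n=z^n$ for $\sigma=0$.

Now let $y$ be real. If $y\notin P$, then (9) shows that $w$ has a finite order of vanishing $n\ge0$ at $y$, and that $W$ has leading term $w_nZ_n(z-y)$. If $y\in P$, put $n=-1$; the leading term is then $b_y|z-y|^\sigma/(z-y)$. In both cases, in a punctured neighbourhood of $y$,
$$W=(z-y)^ne^{\chi},\qquad |\nabla\chi|\le \text{const}/|z-y|,$$
with $\chi$ single-valued. Hence $\chi\in W^{1,3/2}$ near $y$, and $\bar\partial\chi=g$ in the sense of distributions. By Weyl's lemma, $\chi-\phi$ is analytic. This proves (a).

(b) If $q^{(r)}$ has degree $m'\ge0$, then on large circles $W$ has the winding number $m'$ of $Z_{m'}$. If $q^{(r)}=0$, then (5) gives $W=(|z|^\sigma/z)\sum_n\gamma_nZ_n(1/z)$ for large $|z|$, so the winding number is at most $-1$. Each knot has index $-1$, each real zero has index equal to its multiplicity, and all other zeros have positive index. Summing the indices proves (b).

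(c) Let $\phi(z)=\pi^{-1}\iint_{B(z_0,2L)}g(\zeta)/(z-\zeta)$, and apply Jensen's formula to the analytic function $e^{-\phi}Wf$, which vanishes on $T\cap B(z_0,2L)$. The mean of $1/(z-\zeta)$ over $|z-z_0|=L$ is $0$ if $\zeta$ is inside the circle and $1/(z_0-\zeta)$ if it is outside. This gives the last term. ∎

The bound (10) is not integrable in $t$. The next lemma shows that $g$ is nevertheless small on average: a growth bound of size $e^N$ costs only $\log N$.

**Lemma 5.** Let $2\le R\le N$. Let $E\subset\mathbb C$ have at most $N$ points and contain $P\cap[-4R,4R]$, and put $\delta(z)=\min(1,\operatorname{dist}(z,E))$. Suppose that $|z_0|\le R$, $|\operatorname{Im}z_0|\ge1/N$, $W(z_0)\neq0$ and
$$|W(z)|\le|W(z_0)|\,e^{N/\delta(z)},\qquad |z|\le4R.\tag{11}$$
Then, for every interval $J\subset[-R,R]$ with $|J|\ge1/N$,
$$\int_J\int_{-R}^R|g(x+it)|\,dt\,dx\le C|J|\log N.\tag{12}$$
The same statement holds after any real translation.

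**Proof.** We may assume that $|W(z_0)|=1$, $\operatorname{Im}z_0>0$ and $|J|=1/N$. Put $\rho(x)=\min(1/N,\operatorname{dist}(x,P))$. Fix $x_1\in J\setminus P$ and write $\rho=\rho(x_1)$.

*Step 1: a lower bound above $x_1$.* On a disc $B(z,t/2)$ with $t>0$, the Cauchy transform $\phi$ of $g$ satisfies $|\phi|\le1$, by (10). So $W$ obeys the maximum principle and Hadamard's three circles inequality there, up to a factor $e^2$.

Let $|z|\le3R$ and $\eta=\min(1,t)$. Some circle about $z$ with radius in $[\eta/4,\eta/2]$ stays at distance at least $c\eta/N$ from $E$. By (11) and the maximum principle,
$$\log|W(z)|\le CN^2/\eta .$$
Join $x_1+i\rho/100$ to $z_0$ by going up to height $R$, across, and down. This takes $O(\log(1/\rho))$ steps $z\to z'$ with $|z'-z|\le t/10$. Let $m(z)$ be the supremum of $|W|$ on $B(z,t/8)$. Since $B(z',t'/8)\subset B(z,t/4)$, the three circles inequality gives
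$$m(z')/\Lambda\le(m(z)/\Lambda)^{1/2},\qquad \Lambda=\exp(CN^2/\rho).$$
As $m(z_0)\ge1$, iteration yields $m(x_1+i\rho/100)\ge\exp(-\rho^{-C})$.

*Step 2: the logarithmic derivative of $w$.* Some circle about $x_1$ with radius in $[\rho/2,\rho)$ stays at distance at least $c\rho/N$ from $E$. By (11), Step 1 and the two inequalities (7),
$$\sup_{B(x_1,\rho/4)}|w|\le\exp(\rho^{-C}),\qquad \sup_{B(x_1,\rho/32)}|w|\ge\exp(-\rho^{-C}).$$
We apply Jensen's formula and the Borel–Carathéodory inequality in the usual way (Titchmarsh 1986, Section 3.9, Lemma $\alpha$). They give at most $\rho^{-C}$ points $\zeta_j$ such that
$$|w'(\zeta)/w(\zeta)|\le\rho^{-C}+\sum_j|\zeta-\zeta_j|^{-1},\qquad\zeta\in B(x_1,\rho/50).$$
For real $x$ with $|x-x_1|\le\rho/100$, put $\eta(x)=\rho^{C'}\min(1,\min_j|x-\zeta_j|)$. If $C'$ is large, then $|w|\le2|w(x)|$ on $B(x,\eta(x))$.

By (7), $|\nabla W|\le C|w(x)|/\eta(x)$ on $B(x,\eta(x)/2)$. Hence $|W(x+it)|\ge|w(x)|/2$ and $|g(x+it)|\le C/\eta(x)$ for $|t|\le c\eta(x)$. Using (10) for larger $|t|$, we obtain
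$$\int_{-R}^R|g(x+it)|\,dt\le C\log(1/\eta(x)).\tag{13}$$

*Step 3: integration.* The real points within distance $u$ of an $n$-point set have measure at most $2nu$. So the mean of $\log^+(1/\text{distance})$ over an interval of length $\ell\le1$ is at most $C+\log(n/\ell)$. In particular, the mean of (13) over $|x-x_1|\le\rho/100$ is at most $C\log(1/\rho)$.

Cover $J\setminus P$ by such intervals with bounded overlap. The function $\rho(x)$ is 1-Lipschitz, so the left side of (12) is at most $C\int_{2J}\log(1/\rho(x))\,dx$. By the same estimate for means, this is at most $C|J|\log N$. ∎

The last two lemmas are needed only for Theorem 3(b). The first shows that a knot with a free position can pay for two prescribed zeros.

**Lemma 6.** Let $M\ge1$ and $y_0<y_1<\dots<y_{M+r-1}$, and let $S$ be a set of even numbers in $\{1,\dots,M\}$. There is a nontrivial potential
$$v(x)=\sum_{j\in S}c_j|x-\tau_j|^s+q(x),\qquad \deg q\le r+M-2\#S,$$
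with the following properties:

(i) $v(y_i)=0$ for all $i$;

(ii) all the $c_j$ have the same sign, and $y_{j-1}<\tau_j<y_{j+r-1}$;

(iii) between consecutive $y_i$, the function $|v|$ first increases and then decreases.

**Proof.** Put $p=\#S$ and $m=M-2p$. Given $\tau_1<\dots<\tau_M$, consider the potentials with knots among the $\tau_j$, $j\in S$, whose polynomial part is a combination of $x^r,\dots,x^{r+m}$. They form a space of dimension $p+m+1$. Impose the $p+m$ conditions $w(\tau_j)=0$, $j\notin S$.

By Lemma 4(b), a nonzero solution uses all $p$ knots and has $\deg q=r+m$, and its $w$ has only the prescribed zeros, all simple. So the solution is unique up to a factor, and $w$ changes sign exactly at $\tau_1,\dots,\tau_M$. Normalize it so that $w>0$ beyond $\tau_M$ and the absolute values of its coefficients add up to $1$. It then depends continuously on $\tau$. The sign of $b_{\tau_j}$ is $(-1)^{M-j}$, so the $c_j$ have a common sign.

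Let $e=(e_0,\dots,e_M)$ range over the sphere $\sum|e_i|=y_{M+r-1}-y_0$, and put $\tau_0=y_0$ and $\tau_{i+1}=\tau_i+|e_i|$. Let $U_e$ be the $r$-fold integral from $y_0$ of the function equal to $\operatorname{sgn}e_i$ on $(\tau_i,\tau_{i+1})$. Let $O$ be the open orthant where $(-1)^{M-i}e_i>0$ for all $i$. For $e\in O$, let $v_e$ be the normalized solution above, and put $v_{-e}=-v_e$. Put $v_e=0$ off $\pm O$. For $\lambda>0$, the function
$$U_e+\lambda\,(\min\nolimits_i|e_i|)\,v_e\tag{14}$$
is odd and continuous in $e$.

By the Borsuk–Ulam theorem, for some $e=e(\lambda)$ all the $M$ divided differences of (14) on $r+1$ consecutive nodes $y_i$ vanish. After a polynomial of degree less than $r$ is subtracted, (14) then has $M+r$ zeros. As in Lemma 2, its derivative of order $r-1$ has at least $M+1$ zeros. Off $\pm O$, this derivative consists of at most $M$ strictly monotone pieces. So we may assume that $e(\lambda)\in O$.

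Divide (14) by $1+\lambda\min_i|e_i|$, and let $\lambda\to\infty$ along a subsequence. We get a uniform limit
$$V=(1-\theta)U_e+\theta v,\qquad 0\le\theta\le1,\quad e\in\overline O,$$
with the same vanishing divided differences. Here $v$ is a limit of the $v_{e(\lambda)}$. It is nontrivial, because coefficients of the same sign cannot cancel when knots merge.

On each nonempty interval $(\tau_i,\tau_{i+1})$, the derivatives $U_e^{(r)}$ and $v^{(r)}$ have the same weak sign, and $v^{(r)}$ has isolated zeros. So $V^{(r-1)}$ is strictly monotone there. The argument of Lemma 2 again requires $M+1$ such intervals. Therefore $e\in O$, which forces $\theta=1$ and $v=v_e$. Subtracting a polynomial of degree less than $r$ gives (i).

Now $T=\{\tau_1,\dots,\tau_M\}$. Lemma 2, applied to $[y_0,y_{j+r-1}]$ and to $[y_{j-1},y_{M+r-1}]$, completes (ii). For $r=1$, (iii) follows because each gap between nodes contains exactly one point of $T$. For $r\ge3$, the derivative $v'$ has a zero in each of the $M+r-1$ gaps. One more zero would give $M+2$ zeros of $v^{(r-1)}$, which is impossible. ∎

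**Lemma 7.** Let $k\in\mathbb Z$, $R\ge|k|+2$ and $\epsilon>0$, and let $b>R^2$ belong to $\mathbb Z+\frac12$. There are finite sets $F\subset\mathbb R\setminus(-R,R)$ and $G\subset[b,b+1]$ such that:

(i) $\#(F\cap I)\le|I|/2+C$ for every interval $I$, and $\#G\le CR$;

(ii) whenever $\sum_{n\in\mathbb Z}|c_n|(1+|n|)^s\le1$, $\sum c_n=0$, and $\sum c_n|n-a|^s=0$ for all $a\in F\cup G$, we have $|c_k|\le\epsilon$.

**Proof.** Use the variable $y=1/(x-b)$, which sends the integers into $[-2,2]$. Let $H$ be the image of $[-R,R]$. For large $N$, apply Lemma 6 to the images of the integers $n\ne k$ with $|n-b|<N$. Let $S$ consist of all even $j$ for which $[y_{j-1},y_{j+r-1}]$ misses $H$. At most $R+C$ even indices are left out, so $\deg q\le CR$.

Normalize the resulting potential so that the absolute values of all its coefficients add up to $1$. Along a subsequence $N\to\infty$, we obtain a uniform limit
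$$v(y)=\int_{[-2,2]}|y-\tau|^s\,d\nu(\tau)+q(y),\qquad |y|\le2,$$
where $\nu$ is a finite measure of one sign, $\deg q\le CR$ and $(\nu,q)\ne(0,0)$. By Lemma 6(ii), and because only even indices are used, $\nu$ is carried by $0$ and the image of a set $F_\infty\subset\mathbb R\setminus(-R,R)$ with $\#(F_\infty\cap I)\le|I|/2+C$. Also $v(1/(n-b))=0$ for every integer $n\ne k$.

We claim that $v(1/(k-b))\ne0$. By Lemma 6(iii), $|v|\le|v(1/(k-b))|$ on the image of $[k-1,k]$ or on that of $[k,k+1]$. If the claim failed, $v$ would vanish on an interval outside the support of $\nu$. A derivative of even order $2j>\deg q$ would then give $\int|y-\tau|^{s-2j}d\nu(\tau)=0$. Hence $\nu=0$, and then $q=0$, a contradiction.

As $\eta\to0$, the $i$th difference in $j$ of $(1-j\eta y)^s$, divided by $\eta^i$, tends uniformly on $[-2,2]$ to a nonzero multiple of $y^i$. So $v$ can be approximated uniformly, to any accuracy $\epsilon'$, by a linear combination of
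$$|y|^s\quad\text{and}\quad|1-(a-b)y|^s,\qquad a\in F\cup G.$$
Here $F\subset F_\infty$ is finite, and $G=\{b+j\eta:0\le j\le\deg q\}$ with $\eta$ small.

Put $y=1/(n-b)$ and multiply by $|n-b|^s$. These functions become $1$ and $|n-a|^s$. Summing against $c_n$ gives
$$|c_k|\,|k-b|^s\,|v(1/(k-b))|\le\epsilon'\sum_n|c_n||n-b|^s\le\epsilon'b^s .$$
A sufficiently small $\epsilon'$ proves (ii). ∎

## 4. Proofs of main results

**Proof of Theorem 1.** Suppose that two different distributions on $K$ have the same moments at the shifts in $A$. The difference of their translated moments is a nontrivial potential $v$, with $P\subset K$ and $q=0$, that vanishes on $A$. Take $d>2D(K)$ and $f$ from Lemma 1. In this proof, constants may depend on $v$ and $f$.

Since $K$ lies in the zero set of $f$, we have $\#(P\cap[-R,R])\le CR$ for $R\ge1$. Also $|W(z)|\le C\operatorname{dist}(z,P)^{\sigma-1}$. So Lemma 5 applies for all large $R$, with a fixed $z_0$, with $E=P\cap[-5R,5R]$ and with $N=CR$. It yields
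$$\iint_{B(z,\rho)}|g|\le C\rho\log(2+|z|+\rho),\qquad\rho\ge1.\tag{15}$$
Define
$$\phi(z)=\frac1\pi\iint_{\mathbb C}g(\zeta)\Big(\frac1{z-\zeta}+\frac{\mathbf 1_{|\zeta|>1}}{\zeta}\Big),$$
so that $\bar\partial\phi=g$. We bound the mean of $|\phi|$ on $B(z,1)$ by summing (15) over dyadic annuli. Annuli about $z$ and about $0$ handle the region $|\zeta|\le2|z|+4$, and outside this region the kernel is $O((1+|z|)/|\zeta|^2)$. The resulting bound is $C\log^2(2+|z|)$.

By Lemma 4(a), $\Phi=e^{-\phi}Wf$ is a nonzero entire function vanishing on $T$. The means of $|W|$ on unit discs are bounded, since $\sigma>-1$ and $\sum|b_y|<\infty$. Subharmonicity of $\log|\Phi|$ and (4) now give
$$\log|\Phi(z)|\le\pi d|t|-|z|^{0.99}+C\log^2(2+|z|)\le\pi d|t|+C .$$
Hence $D(T)\le d$, by the Beurling–Malliavin theorem. By Lemma 2, $A$ is locally finite and $\#(A\cap I)\le\#(T\cap I)+r$. So (3) gives $D(A)\le d$. Letting $d\downarrow2D(K)$ contradicts the hypothesis. ∎

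**Proof of Theorem 2.** Choose $a_0\notin A$. We shall show that every potential
$$v(x)=c_*+\sum_{a\in P}c_a|x-a|^s,\qquad a_0\in P\subset A\cup\{a_0\},\quad P\text{ finite},$$
with $|v(n)|\le e^{\sqrt{|n|}}$ on $\mathbb Z$ satisfies $|c_{a_0}|\le C$. In this proof, constants do not depend on $v$.

This suffices. Consider the space of sequences that are $o(e^{\sqrt{|n|}})$, with the weighted supremum norm. The bound says that $|n-a_0|^s$ is not in the closed span of $1$ and the $|n-a|^s$, $a\in A$. By the Hahn–Banach theorem, this span is annihilated by a nonzero real sequence $(c_n)$ with $\sum|c_n|e^{\sqrt{|n|}}<\infty$. Its positive and negative parts have equal mass, and after normalization they are the required distributions.

*Step 1: an extremal point.* Take $d<1$ and $f$ from Lemma 1 for the set $A\cup\{a_0\}$. Let $E$ be the zero set of $f$, and put $\delta(z)=\min(1,\operatorname{dist}(z,E))$. We have $\#(E\cap B(0,R))\le CR$ for $R\ge1$, and Hadamard's factorization gives
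$$|f'(z)/f(z)|+\big|\log|f(z)|\big|\le C(2+|z|)^2/\delta(z).\tag{16}$$
On a circle $\partial B(z,\rho)$ with $\rho\ge1$, the set where $\delta<u<1$ has relative measure at most $Cu(1+|z|/\rho)$. Therefore
$$\text{the mean of }\delta^{-1/2}\text{ on }\partial B(z,\rho)\text{ is at most }C(1+|z|/\rho)^{1/2}.\tag{17}$$
Put
$$\psi(z)=\pi d|t|-|z|^{1/2}+\delta(z)^{-1/2}.$$
The function $|Wf|e^{-\psi}$ tends to zero at $E$ and at infinity. It therefore attains its maximum $M>0$ at some $z_*=x_*+it_*\notin E$. It is enough to prove that $M\le C$. For then $W$ is bounded on two fixed small circles about $a_0$, and (8) bounds $c_{a_0}$.

*Step 2: the point $z_*$ is near the axis.* Suppose that $|t_*|\ge\max(2,|z_*|^{0.9})$. Apply Lemma 4(c) on $B(z_*,|t_*|/2)$, where its last term is at most $1$ by (10). It shows that $\psi(z_*)$ is at most $1$ plus the mean of $\psi$ on the boundary circle.

Now $|t|$ is harmonic on this disc, and $\Delta|z|^{1/2}=\frac14|z|^{-3/2}$. Together with (17), this gives
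$$c|z_*|^{0.3}\le c'\,t_*^2|z_*|^{-3/2}\le C|z_*|^{0.05},$$
so $|z_*|\le C$. In all cases, then,
$$|t_*|\le C+|z_*|^{0.9}.$$

*Step 3: moving off the axis.* Put
$$L=L_0+|z_*|^{0.95},\qquad\delta_*=\delta(z_*),\qquad\rho=(\delta_*/L)^5,\qquad N=\rho^{-2},$$
where $L_0$ is a large constant to be chosen. Then $|z_*|\le L^{1.06}$ and $|t_*|\le C+L^{0.95}$. By (16), both $\psi$ and $\log|f|$ vary by at most $1$ on $B(z_*,\rho)$. So $|W|\le e^2|W(z_*)|$ on this disc.

If $|t_*|\ge1/N$, put $z_0=z_*$. Otherwise put $z_0=x_*+i/N$. In the latter case, (7) gives $|\nabla W|\le C|W(z_*)|/\rho$ on $B(x_*,\rho/8)$, so that $|W(z_0)|\ge|W(z_*)|/2$. In both cases,
$$|\operatorname{Im}z_0|\ge1/N,\qquad |Wf|(z_0)\ge cMe^{\psi(z_*)}.$$

*Step 4: creating zeros.* Let $p$ be the polynomial interpolating $v$ at the integers of $[x_*-L,x_*+L]$. Lagrange's formula gives $|p|\le e^{CL}$ on $B(x_*,20L)$. Let $Q$ be the extension of $p^{(r)}$, so that $W_1=W-Q$ is the function attached to the potential $v-p$. By Cauchy's estimates, (7) and (4),
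$$|Qf|e^{-\psi}\le\exp\big(CL+|z_*|^{1/2}-|z_*|^{0.99}\big)\le M_0\quad\text{on }B(x_*,9L),$$
where $M_0$ depends on $L_0$ but not on $v$.

Suppose that $M$ exceeds a sufficiently large multiple of $M_0$. Then
$$|W_1f|\le2Me^{\psi}\ \text{ on }B(x_*,9L),\qquad |W_1f|(z_0)\ge cMe^{\psi(z_*)}.\tag{18}$$
With (16), this gives
$$\log|W_1(z)/W_1(z_0)|\le CL^3/\delta(z)\le N/\delta(z)\quad\text{on }B(x_*,9L).$$
So Lemma 5 applies to $W_1$, centred at $x_*$, with $R=2L$ and the set $E\cap B(x_*,9L)$.

Let $g_1=\bar\partial W_1/W_1$. Use (10) on $B(z_0,|\operatorname{Im}z_0|/2)$. Outside this disc, sum (12) over vertical strips of width $1/N$. We get
$$\iint_{B(z_0,L)}\frac{|g_1(z)|}{|z-z_0|}\,dx\,dt\le C\log^2N\le C\log^2(L/\delta_*).$$

*Step 5: counting zeros.* Below, $o(L)$ is uniform in $v$ as $L_0\to\infty$. The potential $v-p$ vanishes at the integers of $[x_*-L,x_*+L]$. By Lemma 2, its counting function satisfies $n(u)\ge2(u-|\operatorname{Im}z_0|)-r-1$ for $u\le L$. Since also $n(u)\ge0$,
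$$\int_0^L\frac{n(u)}u\,du\ge2L-o(L).$$
By (17), the mean of $\psi$ on $\partial B(z_0,L)$ is at most $2dL+o(L)$, while $\psi(z_*)\ge\delta_*^{-1/2}-o(L)$. Lemma 4(c) and (18) therefore yield
$$2L\le2dL+o(L)+C\log^2(1/\delta_*)-\delta_*^{-1/2}.$$
The sum of the last two terms is bounded above. Since $d<1$, this is impossible when $L_0$ is large. Thus $M\le CM_0$, as required. ∎

**Proof of Theorem 3.** (a) We use the fact that, for an even smooth function $h$ of compact support,
$$\int_{\mathbb R}|\xi|^{1+s}h(\xi)e^{ia\xi}\,d\xi=\big(\gamma h(0)+o(1)\big)|a|^{-2-s},\qquad |a|\to\infty,\tag{19}$$
where $\gamma=-2\Gamma(2+s)\cos(\pi s/2)\ne0$ (Erdélyi 1956, Section 2.8).

Let $h$ be such a function, supported in $(-1,1)$, with $h(0)=1$. Let $m(\xi)=\sum c_ne^{in\xi}$ be the $2\pi$-periodic extension of $|\xi|^{1+s}h(\xi)$. By (19), $c_n=O(|n|^{-2-s})$. Differentiation at zero gives $\sum c_nn^j=0$ for all integers $0\le j<s$. Thus $(c_n)$ is a multiple of the difference of two distributions on $\mathbb Z$ with finite $s$th absolute moments and equal integer moments below $s$.

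Hsu's (1951) formula (see Lin and Hu 2018, Theorem 1$'$) states that, for $2n<s<2n+2$, $\mathbf E|X|^s$ is a nonzero constant times
$$\int_0^\infty\Big(\mathbf E\cos\xi X-\sum_{j=0}^n\frac{(-1)^j\xi^{2j}}{(2j)!}\,\mathbf EX^{2j}\Big)\frac{d\xi}{\xi^{1+s}}.$$
Apply it to the translates of both distributions. The polynomial terms cancel, and for a real constant $C_s\ne0$,
$$v(a):=\sum_nc_n|n-a|^s=C_s\int_{\mathbb R}m(\xi)|\xi|^{-1-s}e^{ia\xi}\,d\xi .$$
Split the integral into periods. With the plus sign for $a\in\mathbb Z$ and the minus sign for $a\in\mathbb Z+\frac12$,
$$\frac{v(a)}{C_s}=\int h(\xi)e^{ia\xi}d\xi+\int|\xi|^{1+s}h(\xi)h_\pm(\xi)e^{ia\xi}d\xi,\qquad h_\pm(\xi)=\sum_{j\ne0}\frac{(\pm1)^j}{|\xi+2\pi j|^{1+s}}.$$
The first integral decreases rapidly, and $h_+(0)>0>h_-(0)$. By (19), $v$ has opposite signs at large integers and at large half-integers. So it has a zero in $(j/2,(j+1)/2)$ for all large $|j|$.

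Choosing one zero in each of these intervals gives a non-determining set of density $2$. Keeping only the indices $j=\lfloor2i/d\rfloor$, $i\in\mathbb Z$, gives one of density $d$, by (3).

(b) Let the sequence $k_1,k_2,\dots$ contain every integer infinitely often. Apply Lemma 7 successively with $k=k_j$, $\epsilon=1/j$ and parameters $R_j,b_j$. Choose $R_{j+1}$ larger than twice the modulus of every point of $F_j\cup G_j$. Let $A$ be the union of all these sets.

Suppose that $(c_n)$ is the difference of two distributions on $\mathbb Z$ with the same finite moments at the shifts in $A$. After scaling, Lemma 7(ii) gives $|c_{k_j}|\le1/j$ for all $j$. Hence $c_n=0$ for every $n$, and $A$ is determining.

The sets $F_j$ lie in the disjoint regions $R_j\le|x|<R_{j+1}$. The $R_j$ grow at least geometrically, and $\#G_j\le Cb_j^{1/2}$. Therefore
$$\#(A\cap I)\le|I|/2+C(1+\sup\nolimits_I|x|)^{1/2}.$$
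By (3), $D(A)\le1/2$, and Theorem 2 gives equality. For $d>1/2$, add a two-sided arithmetic progression of density $d-1/2$ disjoint from $A$. This adds $(d-1/2)|I|+O(1)$ points to every interval $I$, so the new determining set has density $d$. ∎

**Proof of Corollary 1.** The union of two lattices has finite density, so Theorem 1 gives sufficiency. If $D(A)<\infty$, choose $h>0$ with $D(A/h)=hD(A)<1/2$. By Theorem 2 and scaling, $A$ is not determining for $h\mathbb Z$. ∎

**Proof of Corollary 2.** The first two sets have densities $3$ and $\infty$. For every $\epsilon>0$, sieving by finitely many primes shows that the third has at most $\epsilon|I|+C_\epsilon$ points in any interval $I$. Its density is therefore $0$. Apply Theorem 1, Corollary 1 and Theorem 2, respectively. ∎

## 5. Remarks

**Remark 1.** Theorem 1 fails for every integer order $s\ge1$. In that case $\sum_{j=0}^{s+1}(-1)^j\binom{s+1}{j}|x-j|^s$ vanishes outside $(0,s+1)$, so even the complement of a bounded interval can fail to be determining for $\mathbb Z$.

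**Remark 2.** The Beurling–Malliavin density cannot be replaced by the ordinary one. The intervals $[2^j,2^j(1+j^{-1/2})]$, $j\ge2$, form a long family. Fill the $j$th of them with a progression of step $j^{-1/4}$. The resulting set has $o(R)$ points in $[-R,R]$, but $D(A)=\infty$. By Corollary 1, it distinguishes all lattice distributions with finite $s$th absolute moment.

**Remark 3.** The two constants have a common source. By Lemmas 2 and 4(b), each knot allows a potential two zeros: one for its own cusp and one for a critical point. Placing the knots at the integers leads to the constant $2$. Placing them at the shifts, and the zeros at the integers, leads to $1/2$. The slowly decaying tail used for Theorem 3(a) is of the same kind as the tail of the fractional B-splines of Unser and Blu (2000).

**Remark 4.** Theorem 3 shows that the value of $D(A)$ does not decide the problem when it lies in $[1/2,2]$. We do not characterize the individual determining sets in this range. Theorems 2 and 3 are proved here only for lattice supports, whereas Theorem 1 covers every support of finite density.
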